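# Sharp Limits of Diffusion Refinement: Retained Proposal Error under Talagrand's Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid action generators add Gaussian noise to a coarse proposal and then denoise it. For a Gaussian target with largest variance $v$ and noise level $r$, the analysis of FReD-VLA shows that deterministic refinement retains at most a fraction $\sqrt{v/(v+r^2)}$ of the proposal's Wasserstein error, apart from discretization error. We determine what replaces this factor when the target is only assumed to satisfy Talagrand's transport inequality with constant $v$. We consider exact continuous-time denoising, the Euclidean Wasserstein distance, and the worst case over targets, proposals, and dimensions.

For deterministic refinement, the factor is exactly $\sqrt v/r$. For stochastic refinement, it is exactly $2v/(v+r^2)$ when $r^2\ge v$, and $\sqrt v/r$ otherwise. Contraction is therefore guaranteed precisely when $r^2>v$. Below this threshold, no fixed number of stochastic rounds improves the worst case. The proof also gives a converse to the Otto–Villani theorem after smoothing: for $r^2>v$, the noised target satisfies a logarithmic Sobolev inequality with the dimension-free constant $r^2(r^2+v)^2/(r^2-v)^2$. This constant is optimal.

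## 1 Introduction

Robot policies that generate action sequences by diffusion pay for each denoising step in latency. One remedy is to start from a cheap proposal, add a moderate amount of noise, and denoise from there. This is useful only if the result is closer to the target distribution than the proposal was. A basic quantity is thus the fraction of the proposal's error that survives refinement.

FReD-VLA (Anonymous, 2026) analyzes this question for a Gaussian target whose covariance commutes with a temporal error metric. Its Action Distribution Calibrator (ADC) adds noise of standard deviation $r$ to a proposal with error $\delta_F$. Under a condition on the grid, its Proposition 1 bounds the error after $N$ DDIM steps by

$$\Gamma_b\,\delta_F+\frac{B_b}{N},\qquad \Gamma_b=\sqrt{\frac{v}{v+r^2}}, \tag{1}$$

where $v$ is the largest target variance. Finer grids remove the second term, but the first remains. Since $\Gamma_b<1$, any positive noise level improves any imperfect proposal in this model, given enough steps.

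Action distributions can be curved or multimodal, so we ask how far the first term extends beyond Gaussians. We replace the variance bound by Talagrand's inequality with constant $v$. For a Gaussian the two conditions coincide. The larger class also contains all $\sqrt v$-Lipschitz images of a standard Gaussian, and it imposes no smoothness on the density.

A standard entropy argument bounds the retained fraction on this class by $\sqrt v/r$, for every exact reverse sampler. That argument gives no credit to the denoising stage, and it is not tight for Gaussians. We show that for the deterministic sampler it nevertheless cannot be improved. For the stochastic sampler it can be improved exactly when $r^2>v$, and we find the best constant.

We make three contributions.

- We determine the worst-case Euclidean factor for ideal deterministic and stochastic refinement under Talagrand's inequality, at every noise level (Theorem 2).
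- For $r^2>v$, we prove a sharp entropy contraction for posterior sampling and a sharp logarithmic Sobolev inequality for the noised target. Neither depends on the dimension (Theorem 1).
- We find the exact deterministic factor in the temporal metric of FReD-VLA, with unrestricted action dimension. It limits every extension of Equation 1 to this class whose second term vanishes with the grid spacing (Corollary 3).

## 2 Related Work

### 2.1 Informed starts for diffusion

SDEdit noises a guide and then denoises it (Meng et al., 2022). Chung et al. (2022) use a contraction argument to shorten the reverse process. Nie et al. (2024) show that the reverse SDE reduces a KL mismatch, while the probability-flow ODE preserves it. The recent preprint *Just Add Noise* (2026) studies renoising through the entropy estimate in Equation 7 below and Talagrand's inequality. These two ingredients give the upper bound $\sqrt v/r$, which we do not claim as new.

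We add the matching lower bounds and the smaller stochastic constant above the threshold.

### 2.2 Contraction of noising and denoising

Noising followed by posterior sampling is one step of the proximal sampler (Lee et al., 2021). For $1/v$-strongly log-concave targets it contracts $W_2$ by $v/(v+r^2)$. Under a logarithmic Sobolev inequality with constant $v$, its posterior step contracts KL by the same factor (Chen et al., 2022). For strongly log-concave targets, the heat-flow argument of Kim and Milman (2012) gives the deterministic factor $\Gamma_b$. Wasserstein analyses of diffusion samplers often assume Lipschitz-type score conditions, which themselves imply a logarithmic Sobolev inequality (Koike, 2026).

Our hypothesis is weaker than all of these. It leads to a threshold in the entropy contraction that is absent under a logarithmic Sobolev inequality.

### 2.3 Transport inequalities and Gaussian smoothing

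A logarithmic Sobolev inequality implies Talagrand's inequality (Otto and Villani, 2000), and the converse fails (Cattiaux and Guillin, 2006). Gozlan, Roberto, and Samson (2011) recover a converse for semiconvex test functions. The second half of our Lemma 1 is their argument. The first half uses the entropy decomposition familiar from work on mixtures (Chen et al., 2021).

For sub-Gaussian laws, Wang and Wang (2016) prove a logarithmic Sobolev inequality after sufficient Gaussian smoothing, with constants that may depend on the dimension. Block et al. (2022) show that a threshold on the noise is necessary there. Chen et al. (2021) obtain dimension-free constants in terms of the radius of the support.

We obtain the exact dimension-free constant in terms of the Talagrand constant alone. Our scalar examples are images of the exponential law, a device taken from Talagrand (1996) and Gozlan (2012).

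## 3 Method

### 3.1 Problem formulation

Fix the task condition and view an action chunk as a vector in $\mathbb R^n$. The target $p_0$ and the proposal $p_F$ have finite second moments. Write $W_2$ for the Euclidean Wasserstein distance, and set

$$\delta_F=W_2(p_F,p_0),\qquad \gamma_s=\mathcal N(0,s^2I),\qquad p_s=p_0*\gamma_s .$$

After removing the signal scaling, the ADC output has law $p_F*\gamma_r$.

The target satisfies **Talagrand's inequality** $T_2(v)$ if

$$W_2(\mu,p_0)^2\le 2v\,\mathrm{KL}(\mu\|p_0)\quad\text{for every law }\mu. \tag{2}$$

A law $p$ satisfies the **logarithmic Sobolev inequality** $\mathrm{LSI}(C)$ if, for all bounded smooth $f$,

$$\mathrm{Ent}_p(f^2):=\int f^2\log\frac{f^2}{\int f^2dp}\,dp\le 2C\int|\nabla f|^2\,dp. \tag{3}$$

### 3.2 Two ideal refiners

Let $X\sim p_0$ and $\xi\sim\mathcal N(0,I)$ be independent. The exact denoiser is $f^*(y,s)=\mathbb E[X\mid X+s\xi=y]$.

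**Deterministic refinement.** DDIM (Song et al., 2020) is the Euler scheme for

$$\frac{dy}{ds}=\frac{y-f^*(y,s)}{s}, \tag{4}$$

run from $s=r$ down to $s=0$. Let $T$ be the exact solution map. Appendix A.1 shows that it is defined almost everywhere and sends $p_r$ to $p_0$.

**Stochastic refinement.** The exact reverse SDE, started at $y$, returns a draw from the law of $X$ given $X+r\xi=y$. Let $\mathsf B$ denote this posterior kernel.

The two refined laws are

$$\mathsf R_{\rm det}\,p_F=T_\#(p_F*\gamma_r),\qquad \mathsf R_{\rm sto}\,p_F=\mathsf B(p_F*\gamma_r). \tag{5}$$

Both refiners fix $p_0$. For either one, define the worst-case retained fraction

$$\Gamma_\bullet(v,r)=\sup\frac{W_2(\mathsf R_\bullet\, p_F,\,p_0)}{W_2(p_F,p_0)}. \tag{6}$$

The supremum runs over all dimensions, all $T_2(v)$ targets, and all proposals $p_F\ne p_0$.

### 3.3 Theoretical analysis of retained error

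**Entropy of the refinement input.** Couple proposal and target optimally. Joint convexity of KL gives

$$\mathrm{KL}(p_F*\gamma_r\,\|\,p_r)\le\frac{\delta_F^2}{2r^2}. \tag{7}$$

A kernel that sends $p_r$ to $p_0$ cannot increase this divergence. Equation 2 then bounds the output error by $(\sqrt v/r)\,\delta_F$.

**Entropy removed by posterior sampling.** To do better, we must show that denoising loses entropy. The next lemma says that posterior sampling can retain most of a large divergence only if its output is far from the target. It needs no transport inequality.

**Lemma 1 (Retained entropy and distance).** *Let $\nu$ be a law with $\mathcal E_{\rm in}=\mathrm{KL}(\nu\|p_r)<\infty$, and put $\mathcal E_{\rm out}=\mathrm{KL}(\mathsf B\nu\|p_0)$. Then*

$$\sqrt{\mathcal E_{\rm in}}-\sqrt{\mathcal E_{\rm in}-\mathcal E_{\rm out}}\ \le\ \frac{W_2(\mathsf B\nu,p_0)}{\sqrt2\,r}. \tag{8}$$

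Talagrand's inequality bounds the right side in terms of $\mathcal E_{\rm out}$. Solving the resulting inequality gives our first theorem.

**Theorem 1 (Entropy contraction and smoothing).** *Let $p_0$ satisfy $T_2(v)$ on $\mathbb R^n$, and let $r^2>v$.*

*(a) For every law $\nu$,*

$$\mathrm{KL}(\mathsf B\nu\|p_0)\le\eta\,\mathrm{KL}(\nu\|p_r),\qquad \eta=\frac{4vr^2}{(r^2+v)^2}. \tag{9}$$

*(b) The noised target $p_r$ satisfies $\mathrm{LSI}(C)$ with*

$$C=r^2\left(\frac{r^2+v}{r^2-v}\right)^2. \tag{10}$$

*Both constants are optimal over the class, already for $n=1$. If $r^2\le v$, then no $\eta<1$ and no finite $C$ hold for all $T_2(v)$ targets, even for $n=1$.*

**From entropy to retained error.** Equations 2, 7, and 9 now improve the stochastic upper bound. The examples of Section 4 show that nothing further can be gained.

**Theorem 2 (Exact retained fraction).** *For all $v,r>0$,*

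$$\Gamma_{\rm det}(v,r)=\frac{\sqrt v}{r},\qquad
\Gamma_{\rm sto}(v,r)=\begin{cases}\dfrac{2v}{v+r^2},& r^2\ge v,\\[2mm] \dfrac{\sqrt v}{r},& r^2\le v.\end{cases} \tag{11}$$

*Both values are approached by compactly supported targets and proposals that are translates of the target. In the deterministic case, the targets can also be taken to satisfy $\mathrm{LSI}(v)$. If $r^2<v$, the worst-case factor for $k$ successive stochastic rounds at level $r$ is $\sqrt v/r$ for every fixed $k\ge1$.*

**The temporal metric.** FReD-VLA measures errors in both action values and increments. For horizon $H\ge2$ and action dimension $d_a$, put $n=Hd_a$ and $m=(H-1)d_a$. With $D$ the temporal difference operator and $\lambda>0$, its squared cost is $e^\top Q_\lambda e$, where $Q_\lambda=I/n+\lambda D^\top D/m$. The condition number of $Q_\lambda$ is

$$\kappa=1+\frac{4\lambda H}{H-1}\cos^2\frac{\pi}{2H}. \tag{12}$$

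**Corollary 3 (Temporal metric and DDIM).** *Fix $H$ and $\lambda$. Use $W_{2,Q_\lambda}$ in Equation 6, keep the Euclidean hypothesis $T_2(v)$, and allow every $d_a$.*

*(a) The deterministic factor is exactly $\sqrt{\kappa v}/r$. The stochastic factor lies between $\Gamma_{\rm sto}$ and $\sqrt\kappa\,\Gamma_{\rm sto}$.*

*(b) Suppose DDIM with the exact denoiser satisfies*

$$W_{2,Q_\lambda}(\text{output},p_0)\le\Gamma\,W_{2,Q_\lambda}(p_F,p_0)+E$$

*throughout this class. Suppose that, for each target and proposal, $E\to0$ as the largest grid spacing tends to zero. Then $\Gamma\ge\sqrt{\kappa v}/r$.*

Appendix A proves the Euclidean upper bounds. Appendix B proves the lower bounds and the corollary.

## 4 Extremal Examples

Three questions organize the constructions: **(Q1)** why the stochastic factor is twice its Gaussian value above the threshold; **(Q2)** how exact denoising can amplify an error; and **(Q3)** why the deterministic refiner admits no better bound. Table 1 collects the resulting values. In this section $v=1$.

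**Table 1:** Worst-case retained fraction of Euclidean error under ideal refinement. The first row is classical.

| Target class | Deterministic | Stochastic |
|---|---|---|
| Gaussian, variances at most 1 | $1/\sqrt{1+r^2}$ | $1/(1+r^2)$ |
| $T_2(1)$, with $r\ge1$ | $1/r$ | $2/(1+r^2)$ |
| $T_2(1)$, with $r\le1$ | $1/r$ | $1/r$ |

### 4.1 A rare action at the end of a tail

Take a scalar target with almost all its mass near $0$ and mass about $e^{-L^2/2}$ at a distant point $L$. A suitably shaped tail between the two makes Talagrand's inequality hold. For $r>1$, the posterior switches from $0$ to $L$ when the observation passes roughly $L(1+r^2)/2$. A translation of that size therefore leaves an error of about $L$. A standard Gaussian target would need twice the translation to produce the same error.

### 4.2 How can refinement amplify an error?

Place a bounded scalar $Z\ge0$ on a cone:

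$$X=\big(\theta Z,\ \sqrt{1-\theta^2}\,Z\,\Omega\big),\qquad \Omega\text{ uniform on }S^{d-1}. \tag{13}$$

For large $d$, noise hides the length of the second block. The refiner infers $Z$ from the first coordinate and then restores the second block to match. An error in the first coordinate is thereby multiplied by $1/\theta$. With the tail above and $\theta$ close to $r<1$, this attains $1/r$.

### 4.3 Effect of deterministic denoising

Now let $Z$ be a clipped Gaussian and let $\theta\to0$. The observation carries almost no information about $Z$, so posterior sampling almost ignores it. The deterministic flow still converts the quantile of the first coordinate into the quantile of $Z$. A translation by $\delta$ moves that coordinate by $\delta/r$ standard deviations, and $Z$ inherits the whole shift.

## 5 Conclusion

Under Talagrand's inequality, ideal refinement has a uniform Euclidean contraction guarantee exactly when the ADC noise variance exceeds the transport constant. To guarantee a retained fraction $\Gamma<1$, the deterministic refiner needs $r^2\ge v/\Gamma^2$. The stochastic refiner needs only $r^2\ge v(2/\Gamma-1)$. For $r^2>3v$, its guarantee on the whole class is stronger than the deterministic Gaussian factor in Equation 1.

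These are worst-case statements for exact denoisers, and the cone examples use growing dimension. We give no finite-step budget. In the temporal metric, the stochastic factor is determined only up to $\sqrt\kappa$.

## A Entropy analysis of refinement

### A.1 Standard facts and the deterministic flow

We use three classical facts (Talagrand, 1996; Otto and Villani, 2000; Bakry et al., 2014).

1. The Gaussian $\gamma_s$ satisfies $T_2(s^2)$ and $\mathrm{LSI}(s^2)$.
2. For $d\ge3$, the uniform law on the unit sphere $S^{d-1}$ satisfies both inequalities with constant $1/(d-2)$.
3. Each inequality, with a given constant, is preserved under products and under 1-Lipschitz maps.

The velocity in Equation 4 equals $\mathbb E[\xi\mid X+s\xi=y]$. It is smooth for $s>0$, and $p_s$ solves the continuity equation with this velocity. Each of its coordinates has $L^2(p_s)$ norm at most one.

A solution of the continuity equation with a locally Lipschitz, integrable velocity is transported by its characteristics, which exist for almost every starting point (Ambrosio et al., 2008, Proposition 8.1.8). Hence $Y(r)\sim p_r$ implies $Y(s)\sim p_s$. The velocity bound shows that $Y(0)=\lim_{s\downarrow0}Y(s)$ exists almost surely, has law $p_0$, and satisfies

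$$\mathbb E|Y_i(s)-Y_i(0)|\le s\quad\text{for each coordinate }i. \tag{14}$$

This defines $T$ almost everywhere for $p_r$, and hence for Lebesgue measure.

### A.2 Proof of Lemma 1

Let $g=d\nu/dp_r$, $\mu=\mathsf B\nu$, and $a=W_2(\mu,p_0)$. We may assume $a<\infty$. Write $\mathcal N_x=\mathcal N(x,r^2I)$ and $F(x)=\int g\,d\mathcal N_x$.

The joint law of the output $x$ and the input $y$ is $g(y)\,p_0(dx)\,\mathcal N_x(dy)$. Thus $\mu=Fp_0$, and the input given the output has law $\nu_x=g\,\mathcal N_x/F(x)$. The chain rule gives

$$\mathcal E_{\rm in}-\mathcal E_{\rm out}=\int\mathrm{KL}(\nu_x\|\mathcal N_x)\,\mu(dx). \tag{15}$$

The integrand is finite for $\mu$-almost every $x$, so $b(x)=\int(y-x)\,\nu_x(dy)$ is defined. The variational formula for KL, applied to a linear function, gives $\mathrm{KL}(\nu_x\|\mathcal N_x)\ge|b(x)|^2/(2r^2)$. Therefore

$$\beta^2:=\int|b|^2d\mu\le2r^2(\mathcal E_{\rm in}-\mathcal E_{\rm out}). \tag{16}$$

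For $\mu$-almost every $x$ and every $x'$, Jensen's inequality gives

$$\log\frac{F(x')}{F(x)}
=\log\int \exp\!\left(\frac{2\langle y-x,x'-x\rangle-|x'-x|^2}{2r^2}\right)\nu_x(dy)
\ge\frac{2\langle b(x),x'-x\rangle-|x'-x|^2}{2r^2}.$$

Integrate over an optimal coupling of $x\sim\mu$ and $x'\sim p_0$. We have $\int\log F\,d\mu=\mathcal E_{\rm out}$ and $\int\log F\,dp_0\le\log\int F\,dp_0=0$. Cauchy–Schwarz yields

$$2r^2\mathcal E_{\rm out}\le2\beta a+a^2,\qquad\text{that is,}\qquad \sqrt{2r^2\mathcal E_{\rm out}+\beta^2}-\beta\le a. \tag{17}$$

The left side of the last inequality is nonincreasing in $\beta$. Substituting the upper bound from Equation 16 gives Equation 8. ∎

### A.3 Proof of the inequalities in Theorem 1

For (a), we may assume $0<\mathcal E_{\rm out}\le\mathcal E_{\rm in}<\infty$. Write $\mathcal E_{\rm out}=\mathcal E_{\rm in}\sin^2\varphi$ with $\varphi\in(0,\pi/2]$. Equations 2 and 8 give

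$$1-\cos\varphi\le\frac{\sqrt v}{r}\sin\varphi,\qquad\text{so}\qquad u:=\tan\frac\varphi2\le\frac{\sqrt v}{r}<1.$$

Since $\sin\varphi=2u/(1+u^2)$ increases with $u$ on $[0,1]$, we obtain $\sin^2\varphi\le\eta$.

For (b), normalize $\int f^2dp_r=1$ and take $\nu=f^2p_r$. Part (a), Equation 15, and the Gaussian logarithmic Sobolev inequality give

$$(1-\eta)\,\mathrm{Ent}_{p_r}(f^2)\le\int\mathrm{Ent}_{\mathcal N_x}(f^2)\,p_0(dx)\le2r^2\int|\nabla f|^2dp_r.$$

Finally, $1-\eta=(r^2-v)^2/(r^2+v)^2$. ∎

### A.4 Proof of the upper bounds in Theorem 2

Equations 2 and 7 and data processing give the factor $\sqrt v/r$ for both refiners. Further rounds fix $p_0$ and cannot increase KL, so this bound also holds after $k$ rounds. For $r^2>v$, Theorem 1(a) gives

$$W_2(\mathsf R_{\rm sto}\,p_F,p_0)^2\le2v\,\eta\,\frac{\delta_F^2}{2r^2}=\left(\frac{2v}{v+r^2}\right)^2\delta_F^2.$$

At $r^2=v$, the two formulas agree. ∎

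## B Proofs for the extremal examples

Rescaling space lets us take $v=1$ throughout.

### B.1 A transport inequality for the exponential law

Let $\mathsf e$ be the law $e^{-x}dx$ on $[0,\infty)$. For $\tau\in(0,1)$, put $h(x)=(e^{-\tau|x|}-1+\tau|x|)/\tau$. The next lemma is the one-sided form of an inequality of Talagrand (1996). We include a proof because the constant matters.

**Lemma 2.** *Every law $\mu$ has a coupling $(V,V')$ with $\mathsf e$ such that $(1-\tau)\,\mathbb E\,h(V-V')\le\mathrm{KL}(\mu\|\mathsf e)$.*

*Proof.* By truncation and lower semicontinuity of the transport cost, we may assume that $\rho=d\mu/d\mathsf e$ lies between two positive constants. The increasing map $S(x)=x+\Delta(x)$ from $\mathsf e$ to $\mu$ is then bi-Lipschitz, with $\Delta$ bounded and $\Delta(0)=0$.

The change of variables formula reads $\rho(S)e^{-S}S'=e^{-x}$. Integration by parts gives

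$$\mathrm{KL}(\mu\|\mathsf e)=\int[\Delta-\log(1+\Delta')]\,d\mathsf e=\int[\Delta'-\log(1+\Delta')]\,d\mathsf e.$$

For $u>-1$ and $|z|<1$, the inequality $\log x\le x-1$ at $x=(1+u)(1-z)$ gives

$$zu\le[u-\log(1+u)]+[-z-\log(1-z)].$$

The last bracket does not decrease when $z$ is replaced by $|z|$. At $|z|=|h'(\Delta)|=1-e^{-\tau|\Delta|}$ it equals $\tau h(\Delta)$. A second integration by parts therefore gives

$$\int h(\Delta)\,d\mathsf e=\int h'(\Delta)\Delta'\,d\mathsf e\le\mathrm{KL}(\mu\|\mathsf e)+\tau\int h(\Delta)\,d\mathsf e.\qquad∎$$

### B.2 The scalar targets

Fix $w\in(0,1)$ and $\tau\in(0,1-w)$. We have $(1-\tau)h(x)\ge wx$ for large $x$, and $h(x)/x^2$ is bounded away from zero on bounded intervals. Hence, for a small $c>0$,

$$\omega(x):=\min\{cx,\sqrt{2wx}\}\quad\text{satisfies}\quad\omega(x)^2\le2(1-\tau)h(x)\quad\text{for all }x\ge0. \tag{18}$$

Put $M=L^2/(2w)$, with $L$ large enough that $\omega(M)=L$. For $V\sim\mathsf e$, define

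$$Z_L=U(V),\qquad U(x)=L-\omega\big((M-x)_+\big)\in[0,L]. \tag{19}$$

**Lemma 3.** *The law of $Z_L$ satisfies $T_2(1)$, and $\mathbb EZ_L=o(L)$ as $L\to\infty$. Suppose that $y_L/L\to t$ and that one of the following holds:*

*(i) $\sigma^2>w$ and $t>(w+\sigma^2)/(2w)$;*

*(ii) $\sigma^2<w$ and $t=1$.*

*Then the posterior law of $Z_L/L$, given $Z_L+\sigma\xi=y_L$, converges to the point mass at $1$. Moreover, the density $\pi_L$ of $Z_L+\sigma\xi$ satisfies*

$$-\log\pi_L(y_L)=L^2\left[\frac{(t-1)^2}{2\sigma^2}+\frac1{2w}+o(1)\right]. \tag{20}$$

*Proof.* The function $\omega$ is increasing and concave with $\omega(0)=0$. It is therefore subadditive, and $|U(x)-U(x')|\le\omega(|x-x'|)$.

A law with density $\rho$ relative to $U_\#\mathsf e$ is the image of $(\rho\circ U)\mathsf e$, and the two relative entropies are equal. Push the coupling of Lemma 2 through $U$. Equation 18 then gives $T_2(1)$.

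Next, $\omega^{-1}(u)=\max\{u/c,\,u^2/(2w)\}\le u^2/(2w)+C_0$, where $C_0=w/(2c^2)$. Thus, for $x\in[0,1]$,

$$\mathbb P(Z_L\ge Lx)\le\exp\!\left(C_0-L^2\,\frac{2x-x^2}{2w}\right),\qquad \mathbb P(Z_L=L)=e^{-L^2/(2w)}. \tag{21}$$

In particular, $\mathbb EZ_L=o(L)$.

The posterior is proportional to the prior times $\ell(z)=\exp\big((2y_Lz-z^2)/(2\sigma^2)\big)$. Define

$$G(x)=\frac{2tx-x^2}{2\sigma^2}-\frac{2x-x^2}{2w}.$$

Split $[0,L]$ into intervals of length at most one. On each, $\log\ell$ varies by $O(L)$. Equation 21 gives, for every fixed $x_1\in[0,1]$,

$$\mathbb E\big[\ell(Z_L);\,Z_L\le Lx_1\big]\le\exp\Big(L^2\big[\max_{[0,x_1]}G+o(1)\big]\Big).$$

The atom at $L$ contributes $\exp(L^2[G(1)+o(1)])$ to $\mathbb E\,\ell(Z_L)$.

In case (i), $G$ is convex and $G(0)=0<G(1)$. In case (ii), $G$ is a positive multiple of $2x-x^2$. In both cases its unique maximum on $[0,1]$ is at $1$. This proves the posterior concentration and shows that $\log\mathbb E\,\ell(Z_L)=L^2[G(1)+o(1)]$. Equation 20 follows from

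$$\pi_L(y_L)=(2\pi\sigma^2)^{-1/2}e^{-y_L^2/(2\sigma^2)}\,\mathbb E\,\ell(Z_L).\qquad∎$$

The lemma holds for every sequence with $y_L/L\to t$. Its conclusions are therefore uniform over $y_L=tL+O(1)$. They also hold in probability for random observations with $Y_L/L\to t$ in probability.

### B.3 Sharpness in dimension one

**The stochastic factor for $r\ge1$.** Take target $Z_L$ and proposal $Z_L+tL$, with $t>(w+r^2)/(2w)$. The proposal error is $tL$, and the noised proposal divided by $L$ tends to $t$ in probability.

By Lemma 3(i) with $\sigma=r$, the output $Z'$ satisfies $\mathbb EZ'-\mathbb EZ_L=L(1-o(1))$. This difference is a lower bound for $W_2$. Hence $\Gamma_{\rm sto}(1,r)\ge1/t$. Letting $t\downarrow(w+r^2)/(2w)$ and then $w\uparrow1$ gives $2/(1+r^2)$.

**The entropy constant.** If Equation 9 held for all scalar $T_2(1)$ targets with a constant $\eta'$, Appendix A.4 would bound their stochastic factor by $\sqrt{\eta'}/r$. The preceding example forces $\eta'\ge4r^2/(1+r^2)^2$.

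**The logarithmic Sobolev constant.** Let $r>1$, and keep the same target and $t$. Choose a smooth compactly supported $\chi$ with $\int\chi^2=1$, and put $f(y)=\chi(y-tL)/\sqrt{p_r(y)}$. Equation 20 gives

$$\mathrm{Ent}_{p_r}(f^2)=L^2\left[\frac{(t-1)^2}{2r^2}+\frac1{2w}+o(1)\right].$$

On the support of $f$, posterior concentration gives

$$(\log p_r)'(y)=\frac{f^*(y,r)-y}{r^2}=-\frac{(t-1)L}{r^2}+o(L).$$

Consequently,

$$\int (f')^2dp_r=\int\Big(\chi'(y-tL)-\tfrac12\chi(y-tL)(\log p_r)'(y)\Big)^2dy=L^2\left[\frac{(t-1)^2}{4r^4}+o(1)\right].$$

Any valid constant is thus at least $r^2+r^4/(w(t-1)^2)$. The same limits in $t$ and $w$ give

$$r^2+\frac{4r^4}{(r^2-1)^2}=r^2\left(\frac{r^2+1}{r^2-1}\right)^2.$$

**At and below the threshold.** If $r^2\le v$, the class $T_2(v)$ contains $T_2(v')$ for every $v'<r^2$. As $v'\uparrow r^2$, the optimal constants just found tend to $1$ and $\infty$. This completes the proof of Theorem 1. ∎

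### B.4 Lifting a scalar target to a cone

Fix $Z\in[0,L]$, $\theta\in(0,1)$, and $\delta>0$. Define $X\in\mathbb R^{1+d}$ by Equation 13, with $\Omega$ independent of $Z$.

Consider either one deterministic round or a fixed number of stochastic rounds at level $r$. Let $X'$ be the output for target $X$ and proposal $X+\delta e_1$. Let $\theta Z'$ be the output of the same procedure for the scalar target $\theta Z$ and proposal $\theta Z+\delta$.

**Lemma 4.** *If $d\ge L^2+2$ and $Z$ satisfies $T_2(1)$, then so does $X$. The same holds for $\mathrm{LSI}(1)$. The output $X'$ lies on the cone almost surely, and*

$$\lim_{d\to\infty}\big(\mathbb E|X'|-\mathbb E|X|\big)=\mathbb EZ'-\mathbb EZ. \tag{22}$$

*Proof.* The pair $(Z,L\Omega)$ satisfies the relevant inequality with constant one, by the facts in Appendix A.1. Two points of the cone satisfy

$$|X-\tilde X|^2=(Z-\tilde Z)^2+(1-\theta^2)Z\tilde Z\,|\Omega-\tilde\Omega|^2\le(Z-\tilde Z)^2+L^2|\Omega-\tilde\Omega|^2.$$

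So $X$ is a 1-Lipschitz image of that pair, which proves the first two claims.

The noised proposal is absolutely continuous with respect to $p_r$. The output is therefore absolutely continuous with respect to $p_0$ and lies on the cone. In particular, $|X'|=X'_1/\theta\in[0,L]$. It remains to show that $X'_1$ converges in law to $\theta Z'$.

*The second block is uninformative.* Write an observation at level $s$ as $(y_1,y_2)\in\mathbb R\times\mathbb R^d$, and put $\bar\theta=\sqrt{1-\theta^2}$. The posterior of $Z$ given $(y_1,y_2)$ is its posterior given $y_1$, reweighted by

$$R_d(z,y_2)=\mathbb E_\Omega\exp\!\left(\frac{\bar\theta z\,|y_2|\,\Omega_1}{s^2}-\frac{\bar\theta^2z^2}{2s^2}\right).$$

We have $\mathbb E\exp(u\sqrt d\,\Omega_1)\to e^{u^2/2}$ locally uniformly in $u$. Hence $R_d\to1$ uniformly in $z\in[0,L]$ whenever $|y_2|^2/d\to s^2$. The two posteriors then approach each other in total variation, uniformly in $y_1$. The condition on $y_2$ holds in probability when $y_2=x_2+s\xi$ with $|x_2|\le L$.

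*Stochastic rounds.* The second block has norm at most $L$ at the start of every round. Give the scalar procedure and the first coordinate the same noise, and couple their posterior draws maximally. They agree throughout any fixed number of rounds with probability tending to one.

*The deterministic round.* First start Equation 4 from $Y(r)\sim p_r$. Let $m_s$ be the scalar denoiser, and let $\bar Y$ be the scalar flow started from $Y_1(r)$. Put

$$\varepsilon_d(s)=f^*(Y(s),s)_1-m_s(Y_1(s)).$$

Then $|\varepsilon_d(s)|\le L$. Since $Y(s)\sim p_s$, the posterior comparison gives $\mathbb E|\varepsilon_d(s)|\to0$ for each $s>0$.

The derivative of $m_s$ is a posterior variance divided by $s^2$, so $0\le m_s'\le L^2/s^2$. For fixed $s_0>0$, Grönwall's inequality and dominated convergence give

$$\mathbb E|Y_1(s_0)-\bar Y(s_0)|\le C(s_0,r,L)\int_{s_0}^r\mathbb E|\varepsilon_d(s)|\,ds\longrightarrow0.$$

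Equation 14 applies to both flows, so $\limsup_d\mathbb E|Y_1(0)-\bar Y(0)|\le2s_0$. Since $s_0$ is arbitrary, the difference tends to zero in probability under $p_r$.

The actual input law $\nu=p_F*\gamma_r$ has $\mathrm{KL}(\nu\|p_r)\le\delta^2/(2r^2)$ for every $d$. For any event $A$,

$$\nu(A)\log\frac1{p_r(A)}\le\mathrm{KL}(\nu\|p_r)+\log2.$$

The convergence therefore also holds in probability under $\nu$. ∎

The norm is 1-Lipschitz, so $\mathbb E|X'|-\mathbb E|X|$ is a lower bound for the output error. The proposal error is exactly $\delta$.

### B.5 The remaining lower bounds in Theorem 2

**Stochastic rounds for $r<1$.** Choose $r^2<\sigma^2<w<1$. Set $\theta=r/\sigma$, $Z=Z_L$, and $\delta=\theta L$.

After division by $\theta$, the scalar procedure has target $Z_L$, proposal $Z_L+L$, and noise level $\sigma$. Its first observation divided by $L$ tends to $1$ in probability. By Lemma 3(ii), so does its first output. Induction gives the same conclusion after each of $k$ rounds.

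Thus $\mathbb EZ'-\mathbb EZ_L=L(1-o(1))$. Apply Lemma 4, sending $d\to\infty$ before $L\to\infty$. The worst-case factor is at least $1/\theta=\sigma/r$. Now let $\sigma\uparrow1$.

**The deterministic round for every $r$.** Let $\psi(x)=\min\{L,(x+L/2)_+\}$ and $Z=\psi(\zeta)$, where $\zeta$ is standard normal. Then $Z$ satisfies $T_2(1)$ and $\mathrm{LSI}(1)$.

Let $F_\theta$ be the distribution function of $\theta Z+r\xi$, and let $\Phi$ be that of $\xi$. Scalar trajectories do not cross, so the scalar flow map is nondecreasing. It sends $\theta Z+r\xi$ to $\theta Z$ in law. It therefore equals the quantile map $\theta\,\psi\circ\Phi^{-1}\circ F_\theta$ almost everywhere.

As $\theta\to0$, $F_\theta(y)\to\Phi(y/r)$ uniformly in $y$. Hence

$$Z'=\psi\Big(\Phi^{-1}\big(F_\theta(\theta Z+r\xi+\delta)\big)\Big)\longrightarrow\psi(\xi+\delta/r)\quad\text{almost surely.}$$

Finally, $\mathbb E\psi(\xi+\delta/r)-\mathbb E\psi(\xi)\to\delta/r$ as $L\to\infty$. Apply Lemma 4 with the limits in the order $d\to\infty$, $\theta\to0$, $L\to\infty$. This gives $\Gamma_{\rm det}(1,r)\ge1/r$ and completes the proof of Theorem 2. ∎

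### B.6 Proof of Corollary 3

**Part (a).** The eigenvalues of $D^\top D$ are $4\sin^2(\pi j/(2H))$ for $0\le j<H$, each with multiplicity $d_a$. The extreme eigenvalues of $Q_\lambda$ are thus $1/n$ and $\kappa/n$. Comparing norms in Theorem 2 gives both upper bounds.

Embedding an example isometrically in a larger space does not change its refinement. The posterior ignores the orthogonal coordinates, and Equation 4 sends them linearly to zero. Embedding the stochastic examples in $\ker D$ gives the lower bound $\Gamma_{\rm sto}$.

For the deterministic examples, take $d_a=d$. Place $e_1$ in $\ker D$, and place the second block in the top eigenspace of $D^\top D$. The proposal error becomes $\delta/\sqrt n$, while every point of the cone satisfies

$$\|x\|_{Q_\lambda}=|x|\sqrt{\frac{\theta^2+\kappa(1-\theta^2)}{n}}.$$

The limits of Appendix B.5 now give the factor $\sqrt\kappa/r$.

**Part (b).** Fix one of these deterministic examples and $s_0\in(0,r)$. Use a fine grid on $[s_0,r]$, followed by one step to zero. The target is compactly supported, so the velocity is Lipschitz in $y$, uniformly for $s\in[s_0,r]$. As the grid on that interval is refined, the DDIM output converges pointwise to $f^*(Y(s_0),s_0)$.

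Under $p_r$, we have $\mathbb E|f^*(Y(s_0),s_0)-Y(s_0)|^2\le ns_0^2$. Together with Equation 14, this shows that the limit tends to $T(Y(r))$ in probability as $s_0\to0$. Absolute continuity transfers this convergence to the noised proposal.

A diagonal choice gives grids whose largest spacing tends to zero and whose outputs converge in law to $\mathsf R_{\rm det}\,p_F$. By lower semicontinuity of the Wasserstein distance, the assumed bound implies

$$W_{2,Q_\lambda}(\mathsf R_{\rm det}\,p_F,p_0)\le\Gamma\,W_{2,Q_\lambda}(p_F,p_0).$$

Taking the supremum over the examples and restoring the scale gives $\Gamma\ge\sqrt{\kappa v}/r$. ∎
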